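\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\swim}{\textsc{SWIM}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sign}{\operatorname{sign}}

\title{Sharp Breakdown Points for Efficient Corruption-tolerant Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper introduces \swim{} (Shifted-Weight Iterated Moments), a polynomial-time algorithm for regression with Gaussian features when a fully adaptive adversary corrupts a constant fraction of the labels. From $O(d)$ samples in $d$ dimensions, \swim{} recovers the model at every corruption rate below a constant $\alpha_2\approx0.312$. The guarantee of Mukhoty, Dey and Kar against this adversary reaches $0.0036$, and the best earlier guarantee with $O(d)$ samples reaches $0.239$. The new constant is sharp for statistical query (SQ) algorithms, which above $\alpha_2$ need the accuracy of about $d^{3/2}$ samples. More generally, we identify thresholds $\alpha_2\le\alpha_3\le\cdots$ such that between $\alpha_{k-1}$ and $\min\{\alpha_k,1/2\}$, \swim{} needs $\tilde O(d^{k/2})$ samples and an SQ lower bound matches this exponent. Every rate below $1/2$ is tolerated with $\tilde O(d^{4.5})$ samples. The recovery guarantees allow unknown covariance and dense noise, and they extend to gamma regression.
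\end{abstract}

\section{Introduction}\label{sec:intro}
In a generalized linear model (GLM), the label of a point $x\in\R^d$ depends on $x$ only through $\ip{w^*}{x}$. Mukhoty, Dey and Kar \cite{MDK} proposed the SVAM algorithm for estimating $w^*$ when some labels are corrupted. Their main guarantees concern linear regression, where SVAM tolerates a corrupted fraction of $0.18$ or $0.0036$, depending on the adversary. We ask how large this fraction can be for an efficient algorithm with a given number of samples.

\textbf{Problem Description:} The rows $x_1,\dots,x_n$ of $X\in\R^{n\times d}$ are drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown. The learner sees $X$ and
\begin{equation}\label{eq:model}
y=Xw^*+\eta+b,\qquad \|b\|_0\le\alpha n .
\end{equation}
Here $\eta$ is dense noise and $b$ is a corruption of arbitrary magnitude. Following \cite{MDK}, we speak of \emph{pure} corruption if $\eta=0$ and of \emph{hybrid} corruption if $\eta$ is i.i.d.\ noise. Error is measured in the norm $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$.

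\textbf{Breakdown Point:} This is the supremum of the rates $\alpha$ at which an algorithm is guaranteed to recover $w^*$ up to the noise level. It cannot exceed $1/2$, since half of the labels could follow a second model.

\textbf{Adversary Models:} A \emph{partially adaptive} adversary fixes the support of $b$ before seeing the data. A \emph{fully adaptive} adversary chooses all of $b$ knowing $X$, $w^*$ and $\eta$. All our guarantees hold against the latter.

\textbf{Contributions:} We define thresholds $\alpha_1\le\alpha_2\le\cdots$ through a one-dimensional coupling problem and prove the following.\\
\textbf{1.} With $O(d)$ samples, \swim{} converges linearly, at a cost of $O(nd^2)$ per iteration, for every $\alpha<\alpha_2$. We have $0.3118<\alpha_2<0.3123$ (Theorems~\ref{thm:values} and~\ref{thm:main}).\\
\textbf{2.} With $\tilde O(d^{k/2})$ samples, it succeeds in polynomial time for every $\alpha<\min\{\alpha_k,1/2\}$. Since $\alpha_9>1/2$, the optimal breakdown point is reached with $\tilde O(d^{4.5})$ samples.\\
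\textbf{3.} For $\alpha>\alpha_k$, SQ algorithms with polynomially many queries need the accuracy of $\tilde\Omega(d^{(k+1)/2})$ samples (Theorem~\ref{thm:sq}). So the thresholds and the exponents are both sharp in that model.\\
\textbf{4.} The same breakdown points hold for gamma regression, where \cite{MDK} obtain $0.002/\sqrt d$.

\begin{table}[h]
\centering
\caption{Guarantees for efficient linear regression with Gaussian features and a fully adaptive adversary.}
\begin{tabular}{lll}
\toprule
Method & Samples & Breakdown point\\
\midrule
SVAM \cite{MDK} & $O(d\log d)$ & $0.0036$\\
TORRENT \cite{BJK} & $\tilde O(d)$ & $1/65$\\
$L_1$ regression \cite{DMT,KP} & $O(d)$ & $0.239$\\
\swim, $k=2$ & $O(d)$ & $\alpha_2\approx0.312$\\
\swim, $k\ge3$ & $\tilde O(d^{k/2})$ & $\min\{\alpha_k,1/2\}$, which is $1/2$ for $k=9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}
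The closest results concern $L_1$ regression. Dwork, McSherry and Talwar \cite{DMT} and Karmalkar and Price \cite{KP} show that with $O(d)$ Gaussian samples it succeeds up to the rate $0.239$ and no further. The error in \cite{KP} is $O(\|\eta\|_1/n)$. To our knowledge, no efficient algorithm was known to pass this rate with linearly many samples. \swim{} passes it with the same form of error bound. Least median of squares \cite{Rou} and $L_p$ regression with $p\to0$ \cite{KP} approach $1/2$, but no efficient algorithm is known for them, and \cite{KP} ask whether $1/2$ can be reached in polynomial time.

\emph{List-decodable regression} \cite{KKK,RY} uses sum-of-squares programs to handle even a majority of outliers. The sample size in \cite{KKK} is $d^{O(1/(\beta\epsilon)^4)}$ for a constant inlier fraction $\beta$ and constant accuracy $\epsilon$, and \cite{DKPPS} give SQ lower bounds for small $\beta$. These algorithms are stated for i.i.d.\ inliers, but we expect that they can be adapted to our adversary. We therefore do not claim polynomial-time solvability near $1/2$ as new in itself. Our contribution is the exponent at each corruption rate.

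\emph{Error rates} for small $\alpha$ are well understood, both for linear regression \cite{DT} and for other GLMs \cite{ADKS}. Diakonikolas et al.\ \cite{DGKPX} find the minimax rate, and a computational barrier to attaining it, when corruption locations are random. Adil et al.\ \cite{ABCS} study the trade-off between samples and error when features are corrupted too. These works concern the size of the error rather than the largest tolerable $\alpha$.

\emph{Techniques.} \swim{} builds on several earlier ideas. Gaussian weights whose variance shrinks with the error come from SVAM. Moments weighted by a function of the label are standard for single-index models \cite{MM,DPLB}. Damian et al.\ \cite{DPLB} show that if the first informative moment has order $k$ (the \emph{generative exponent}), then about $d^{k/2}$ samples are sufficient, and necessary for SQ algorithms. Their labels are i.i.d.\ and depend on a single projection of $x$, while our adversary may use the whole data set. Diakonikolas et al.\ \cite{DIKR} extract a few relevant directions from conditional moments under agnostic label noise, using $d^{O(k)}$ i.i.d.\ samples. Descent along guessed moment directions appears in \cite{LL}, and selection by the median residual is from \cite{Rou}. Our tensor norms of odd order adapt \cite{HSS,BM}, and our minimax decomposition is of the kind surveyed in \cite{Gow}. Once the hard corruption is constructed, our SQ bound follows the methods of \cite{DPLB,DKRS,DIKR}.

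\section{The \swim{} Algorithm}\label{sec:alg}
Take $\Sigma=I$ for now. At a model $w$, let $u$ be the unit vector pointing from $w$ to $w^*$. The residual of a noiseless clean point is $\|w^*-w\|_2\ip{u}{x_i}$. Gradient methods look for $u$ in a residual-weighted mean of the features. As we shall see, an adversary with a budget above $0.239$ can make every such mean vanish in expectation.

\textbf{Key Idea:} Hiding $u$ from the weighted second moments as well needs a larger budget, and further moments can only raise the price. \swim{} therefore inspects weighted moments up to order $k$, using Gaussian weights centred at many residual values. Since the features are clean, only a bounded number of directions can stand out in such a moment, whatever the labels are. \swim{} tries all of them.

\subsection{Moment-hiding Corruptions}
Let $Z\sim\mathcal N(0,1)$, with density $\varphi$. Let $h_0=1$, $h_1=z$, $h_2=(z^2-1)/\sqrt2,\dots$ be the orthonormal Hermite polynomials.

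\begin{definition}[Thresholds]
A pair $(Z,Y)$ of real random variables with $Z\sim\mathcal N(0,1)$ is \emph{$k$-blind} if $\E[h_j(Z)\mid Y]=0$ for $j=1,\dots,k$. We set
\[
\alpha_k=\inf\{\Pb(Y\ne Z):(Z,Y)\text{ is $k$-blind}\}.
\]
\end{definition}

One should think of $Z$ as the clean label and $Y$ as the reported one. The first threshold turns out to be the breakdown point of $L_1$ regression.

\begin{theorem}[Values of the thresholds]\label{thm:values}
We have $\alpha_1=\Pb(|Z|>\sqrt{2\ln2})\approx0.239$, $\;0.3118<\alpha_2<0.3123$, and $\alpha_9>1/2$.
\end{theorem}

\subsection{Extracting Directions from Weighted Moments}
Let $H_j(x)$ be the symmetric tensor of order $j$ with $\ip{H_j(x)}{u^{\otimes j}}=h_j(\ip ux)$ for all unit $u$. Thus $H_1(x)=x$ and $H_2(x)=(xx^\top-I)/\sqrt2$. We use the norms $\|A\|_{(j)}=\max_{W\in K_j}\ip AW$, where the sets $K_j$ are as follows.
\begin{itemize}
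\item If $j=1$ or $j$ is even, $K_j$ consists of the tensors whose $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$ flattening has nuclear norm at most $1$. Then $\|\cdot\|_{(j)}$ is the operator norm of that flattening.
\item If $j=2m+1\ge3$, index entries by $(a,I,J)\in[d]\times[d]^m\times[d]^m$. Then $W\in K_j$ if $W_{aIJ}=\ip{z_a}{v_{IJ}}$ for Euclidean vectors such that $\sum_a\|z_a\|_2^2\le1$, $\sum_{I,J}\|v_{IJ}\|_2^2\le1$, and the matrix $M_{(I,I'),(J,J')}=\ip{v_{IJ}}{v_{I'J'}}$ has nuclear norm at most $1$. These are convex constraints on a Gram matrix, so $\|\cdot\|_{(j)}$ is the value of a semidefinite program.
\end{itemize}
Each $K_j$ is compact, convex, symmetric and contained in the Frobenius unit ball. It contains $u^{\otimes j}$ for every unit $u$. In the odd case, take the scalars $z_a=u_a$ and $v_{IJ}=(u^{\otimes m})_I(u^{\otimes m})_J$.

\textbf{The Algorithm:} Let $\med(w)$ be the $\lceil n/2\rceil$-th smallest of the numbers $|y_i-\ip w{x_i}|$. Each iteration of Algorithm~\ref{alg:swim} explores a search tree of constant size and keeps the node with the least median residual.

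\begin{algorithm}[t]
\caption{\swim: Shifted-Weight Iterated Moments}\label{alg:swim}
\begin{algorithmic}[1]
\REQUIRE Data $(X,y)$, order $k$, resolution $\delta$, number of iterations $T$
\STATE $w^0\leftarrow0$
\FOR{$t=0,\dots,T-1$}
\STATE $\mathcal L\leftarrow\{w^t\}$
\STATE Repeat $L=\lceil64\delta^{-2}\ln(2/\delta^2)\rceil$ times: $\mathcal L\leftarrow\mathcal L\cup\bigcup_{w\in\mathcal L}\textsc{Steps}(w)$
\STATE $w^{t+1}\leftarrow\arg\min_{w\in\mathcal L}\med(w)$
\ENDFOR
\STATE \textbf{return} $w^T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Steps}(w)$, which outputs nothing if $\med(w)=0$}\label{alg:steps}
\begin{algorithmic}[1]
\FORALL{scales $\rho=\frac\delta2(1+\delta)^l\med(w)\le\frac2\delta\med(w)$, $l=0,1,\dots$}
\FORALL{shifts $\tau\in\mathcal T_\delta:=\delta\mathbb Z\cap[-1/\delta,1/\delta]$ and orders $j=1,\dots,k$}
\STATE $s_i\leftarrow\exp\big(-\frac12\big((y_i-\ip w{x_i})/\rho-\tau\big)^2\big)$ and $A\leftarrow\frac1n\sum_is_iH_j(x_i)$
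\STATE Find $F$ with $\|F\|_F\le1$ and $\|A-F\|_{(j)}\le\delta/2$, and skip this case if none is found
\STATE Compute an SVD of the $d\times d^{j-1}$ flattening of $F$
\STATE Output $w\pm\frac{\delta\rho}4v$ for each left singular vector $v$ with singular value at least $\delta/4$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Convergence rests on the following property, which involves the features alone.

\begin{definition}[Regularity]\label{def:reg}
$X$ is \emph{$(k,\delta)$-regular} if both of the following hold.
\begin{enumerate}
\item For every unit $u$, the empirical distribution function of the numbers $\ip u{x_i}$ is uniformly within $\delta$ of that of $Z$, and $\big(\frac1n\sum_i|\ip u{x_i}|^k\big)^{1/k}\le\|Z\|_{L^k}+\delta$.
\item For every $1\le j\le k$, we have $\Psi_j(X):=\max_{W\in K_j}\big(\frac1n\sum_i|\ip W{H_j(x_i)}|-\|W\|_F\big)\le\delta/4$.
\end{enumerate}
\end{definition}

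\begin{theorem}[\swim{} convergence]\label{thm:conv}
Let $k\ge2$ and $\alpha<\min\{\alpha_k,1/2\}$. There is $\delta_0(k,\alpha)>0$ such that the following holds for all $\delta\le\delta_0$. If $X$ is $(k,\delta)$-regular and $|y_i-\ip{w^*}{x_i}|\le\sigma$ for all but at most $\alpha n$ indices, then
\[
\|w^T-w^*\|_2\le2^{-T}\|w^*\|_2+8\sigma/\delta^3 .
\]
For fixed $k$ and $\delta$, an iteration takes polynomial time. It takes $O(nd^2+d^3)$ operations if $k=2$.
\end{theorem}

\textbf{Initialization:} \swim{} starts at the origin and needs no estimate of $\sigma$ or $\|w^*\|_2$. Its only hyperparameter besides $k$ is $\delta$, which does not depend on $n$ or $d$.

\textbf{Whitening:} When $\Sigma$ is unknown, draw an independent standard Gaussian matrix $G\in\R^{n\times d}$ and put $P=(X^\top X)^{-1/2}(G^\top G)^{1/2}$. Run \swim{} on $(XP,y)$ and return $\hat w=Pw^T$.

\section{Robust GLM Applications with \swim}\label{sec:app}

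\textbf{Robust Linear Regression.} Our main result is the following.

\begin{theorem}[Fully Adaptive Adversary]\label{thm:main}
Let $k\ge2$ and $\alpha<\min\{\alpha_k,1/2\}$. There are $\delta,C>0$, depending only on $k$ and $\alpha$, with the following property. Suppose that
\[
n\ge Cd\quad\text{if }k=2,\qquad\qquad n\ge Cd^{k/2}(\ln d)^C\quad\text{if }k\ge3 .
\]
Then, with probability $1-e^{-\Omega(d)}$ if $k=2$ and $1-O(1/d)$ if $k\ge3$, \swim{} with whitening satisfies
\[
\|\hat w-w^*\|_\Sigma\le16\cdot2^{-T}\|w^*\|_\Sigma+C\,\frac{\|\eta\|_1}n
\]
simultaneously for all $T$ and all $w^*,\eta,b$ in \eqref{eq:model}.
\end{theorem}

For pure corruption this is exact recovery in the sense of \cite{MDK}: the error falls below any $\epsilon>0$ after $O(\log(\|w^*\|_\Sigma/\epsilon))$ iterations.

\textbf{Sharpness of the Breakdown Points.} An SQ algorithm with tolerance $\xi$ adaptively chooses functions $f:\R^d\times\R\to[-1,1]$ and receives $\E f(x,y)$ up to an additive error $\xi$. This models the accuracy obtainable from about $\xi^{-2}$ samples.

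\begin{theorem}[SQ lower bound]\label{thm:sq}
Let $k\ge1$ and $\alpha>\alpha_k$. There are distributions $\mathcal P_u$ of $(x,y)$, indexed by unit vectors $u$, under which $x\sim\mathcal N(0,I)$ and $\Pb(y\ne\ip ux)<\alpha$, with the following property. Suppose an SQ algorithm makes $N$ queries, where $\ln(10N)+2\le(d-1)/8$, and for every $u$ returns a vector within distance $1/2$ of $u$ with probability at least $2/3$. Then, for a constant $c_k>0$,
\[
\xi^{-2}\ge c_k\big(d/\ln(10N)\big)^{(k+1)/2}.
\]
\end{theorem}

With high probability, a sample from $\mathcal P_u$ is an instance of \eqref{eq:model} with $\eta=0$. So for $k\ge3$ and $\alpha_{k-1}<\alpha<\min\{\alpha_k,1/2\}$, Theorems~\ref{thm:main} and~\ref{thm:sq} both give the exponent $k/2$. Below $\alpha_2$, the sample size $O(d)$ is plainly optimal. This covers every $\alpha<1/2$ apart from at most seven threshold values.

\textbf{Model Recovery under Hybrid Corruption.} Say that the noise has \emph{scale $\sigma$} if, for a constant $c_0>0$, the $\eta_i$ are i.i.d., are independent of $X$, have median zero, have density at least $c_0/\sigma$ on $[-\sigma,\sigma]$, and satisfy $\E\exp(c_0|\eta_i|/\sigma)\le2$. Gaussian noise of variance $\sigma^2$ is an example.

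\begin{theorem}[Hybrid corruption]\label{thm:hybrid}
Fix $\bar\alpha<\min\{\alpha_k,1/2\}$, and take the sample size and success probability of Theorem~\ref{thm:main} for $\bar\alpha$. Let the noise have scale $\sigma$, let $\alpha\le\bar\alpha$, and put $\omega=\alpha\sqrt{\ln(e/\alpha)}+\sqrt{d/n}$. Use $L_1$ regression if $\omega$ is below a suitable constant, and otherwise use \swim{} with $T\ge\log_2(\|w^*\|_\Sigma/\sigma)$. Then $\|\hat w-w^*\|_\Sigma\le C\sigma\omega$, where $C$ depends only on $k,\bar\alpha,c_0$.
\end{theorem}

The squared error is thus $O(\sigma^2(\alpha^2\log(1/\alpha)+d/n))$. The bound in \cite{MDK} is $O(\sigma^2\max\{\alpha^{2/3},\sqrt{d\log(n)/n}\})$, and it requires a partially adaptive adversary with $\alpha\le0.18$. Rates like ours are known for small $\alpha$ (see \S\ref{sec:related}), so what is new here is the range of $\alpha$.

\textbf{Robust Gamma Regression.} A clean label is now $y_i=\gamma_i\exp(-\ip{w^*}{x_i})$, where $\gamma_i$ is an independent gamma variable with known shape $1/\phi$ and scale $\phi$. The adversary may substitute any positive number. The transformed label $\operatorname{median}(\ln\gamma_i)-\ln y_i$ follows \eqref{eq:model}. Its noise has a positive continuous density and exponential tails, so it has scale $1$ with $c_0=c_0(\phi)$. Hence Theorem~\ref{thm:hybrid} applies, with breakdown point $\alpha_2$ from $O(d)$ samples.

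The model analysed in \cite{MDK} has $\gamma_i=1-\phi$. They obtain error $O(\alpha\sqrt d)$ for $\alpha\le0.002/\sqrt d$ from a warm start, and raise the possibility that exact recovery is impossible. After taking logarithms this model has $\eta=0$, so Theorem~\ref{thm:main} gives exact recovery. The same holds whenever clean labels are a known strictly monotone function of $\ip{w^*}{x_i}$.

\begin{thebibliography}{99}\small
\bibitem{ABCS} D. Adil, J. B{\l}asiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\bibitem{ADKS} P. Awasthi, A. Das, W. Kong, R. Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. NeurIPS 2022.
\bibitem{BM} B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
\bibitem{BJK} K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NeurIPS 2015.
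\bibitem{CGT} R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 2012.
\bibitem{DT} A. Dalalyan, P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. NeurIPS 2019.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem{DIKR} I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem{DKPPS} I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS 2021.
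\bibitem{DKRS} I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
\bibitem{DMT} C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.
\bibitem{Gow} W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. London Math. Soc.}, 2010.
\bibitem{HSS} S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KKK} S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. arXiv:1905.05679.
\bibitem{KP} S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
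\bibitem{LL} Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.
\bibitem{MM} M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. COLT 2018.
\bibitem{MDK} B. Mukhoty, D. Dey, P. Kar. Corruption-tolerant algorithms for generalized linear models. arXiv:2212.05430.
\bibitem{RY} P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.
\bibitem{Rou} P. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 1984.
\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Summary of Assumptions}
Features are Gaussian and uncorrupted, and $d\ge3$. The analysis in \cite{MDK} also covers sub-Gaussian features, although its numerical breakdown points are computed for Gaussians. We do not treat logistic regression or mean estimation.

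Running times count real arithmetic operations, with a $d\times d$ SVD charged $O(d^3)$. The constant $\delta_0$ comes from a compactness argument, and the search tree has size exponential in $\mathrm{poly}(1/\delta)$. The results therefore concern the dependence on $n$ and $d$ at fixed $\alpha$, and we make no claim about practical speed. Theorem~\ref{thm:sq} is unconditional for SQ algorithms, and is only evidence of hardness for other algorithms. We have not computed $\alpha_3,\dots,\alpha_8$, so the least $k$ with $\alpha_k\ge1/2$ is only known to lie between $3$ and $9$.

Below, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

\section{Proof of Theorem~\ref{thm:conv}}
\emph{Proof Outline.} Lemma~\ref{lem:median} shows that the median residual measures the error up to constant factors. Lemma~\ref{lem:witness} shows that some weighted moment is large in the direction of $w^*$. Lemma~\ref{lem:direction} turns that moment into a step that reduces the error. Enough such steps outweigh the constants lost by the median.

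\begin{proof}
Take $\delta_0\le(1/2-\alpha)/4$ small enough for Lemma~\ref{lem:witness}. Consider any $w$ such that $\Delta=w^*-w$ has $\|\Delta\|>2\sigma/\delta$, and put $u=\Delta/\|\Delta\|$. Lemma~\ref{lem:median} gives $\frac\delta2\|\Delta\|\le\med(w)\le\frac2\delta\|\Delta\|$. So one of the scales in $\textsc{Steps}(w)$ satisfies $\rho\le\|\Delta\|\le(1+\delta)\rho$, and for it $\sigma/\rho\le\delta$.

Let $z_i=\ip u{x_i}$ and $r_i=(y_i-\ip w{x_i})/\rho$. For all but at most $\alpha n$ indices,
\[
|r_i-z_i|\le(\|\Delta\|/\rho-1)|z_i|+\sigma/\rho\le\delta(1+|z_i|).
\]
Apply Lemma~\ref{lem:witness} to the empirical law of the pairs $(z_i,r_i)$. It provides $\tau$ and $j$ for which $|\ip A{u^{\otimes j}}|\ge\delta$. By Lemma~\ref{lem:direction}, $\textsc{Steps}(w)$ then contains $w'=w+\frac{\delta\rho}4v$ for a unit $v$ with $\ip uv\ge\delta/4$. Since $\|\Delta\|/2\le\rho\le\|\Delta\|$,
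\[
\|w^*-w'\|^2\le\|\Delta\|^2-\frac{\delta^2}8\rho\|\Delta\|+\frac{\delta^2}{16}\rho^2\le\Big(1-\frac{\delta^2}{32}\Big)\|\Delta\|^2 .
\]
We have $(1-\delta^2/32)^{L/2}\le\delta^2/2$, and nothing is ever removed from $\mathcal L$. So the final list of iteration $t$ contains a model $\tilde w$ with $\|\tilde w-w^*\|\le\max\{2\sigma/\delta,\frac{\delta^2}2\|w^t-w^*\|\}$. Using $\med(w^{t+1})\le\med(\tilde w)$ and both halves of Lemma~\ref{lem:median},
\[
\|w^{t+1}-w^*\|\le\frac{2\sigma}\delta+\frac{\|\tilde w-w^*\|}{\delta^2}\le\frac12\|w^t-w^*\|+\frac{4\sigma}{\delta^3}.
\]
Iterating proves the error bound.

Each $F$ has at most $16/\delta^2$ singular values of size at least $\delta/4$. Hence $|\mathcal L|$ is bounded in terms of $k$ and $\delta$, and the running time follows from Lemma~\ref{lem:direction}.
\end{proof}

\begin{lemma}\label{lem:median}
Under the hypotheses of Theorem~\ref{thm:conv}, with $\delta\le(1/2-\alpha)/4$, every $w$ satisfies
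\[
\delta\|w-w^*\|-\sigma\le\med(w)\le\|w-w^*\|/\delta+\sigma .
\]
\end{lemma}
\begin{proof}
Write $w^*-w=\|w^*-w\|u$ with $u$ a unit vector, and let $z_i=\ip u{x_i}$. Call $i$ good if $|y_i-\ip{w^*}{x_i}|\le\sigma$. The absolute residual of a good index is within $\sigma$ of $\|w^*-w\||z_i|$. By regularity, each of the sets $\{i:|z_i|\le\delta\}$ and $\{i:|z_i|>1/\delta\}$ has at most $3\delta n<(1/2-\alpha)n$ elements.

Thus at least $n/2$ good indices have $|z_i|\le1/\delta$, which gives the upper bound. At least $(1/2-\alpha)n$ good indices have absolute residual at most $\med(w)$. One of them has $|z_i|>\delta$, which gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\alpha<\alpha_k$ and $f_\tau(r)=e^{-(r-\tau)^2/2}$. The following holds for all sufficiently small $\delta$. Suppose that the distribution function of $Z'$ is uniformly within $\delta$ of that of $Z$, that $\|Z'\|_{L^k}\le\|Z\|_{L^k}+\delta$, and that $\Pb(|R-Z'|>\delta(1+|Z'|))\le\alpha$. Then $|\E f_\tau(R)h_j(Z')|\ge\delta$ for some $\tau\in\mathcal T_\delta$ and $1\le j\le k$.
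\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(Z_m,R_m)$ for a sequence $\delta_m\to0$. Regard $R_m$ as a point of the one-point compactification $\R\cup\{\infty\}$. The laws are tight, so along a subsequence they converge weakly to that of a pair $(Z,R)$ with $Z$ standard Gaussian. For $\epsilon>0$, the set $\{|r-z|>\epsilon(1+|z|)\}$, which includes $r=\infty$, is open. Its limiting probability is thus at most $\alpha$. Letting $\epsilon\to0$ gives $\Pb(R\ne Z)\le\alpha$.

Weak convergence and $\limsup\E|Z_m|^k\le\E|Z|^k$ make $|Z_m|^k$ uniformly integrable. For $\tau\in\R$, choose $\tau_m\in\mathcal T_{\delta_m}$ tending to $\tau$. Then $f_{\tau_m}\to f_\tau$ uniformly, and $f_\tau$ is continuous once we set $f_\tau(\infty)=0$. It follows that $\E f_\tau(R)h_j(Z)=0$ for all $\tau\in\R$ and $1\le j\le k$.

The finite signed measure $B\mapsto\E[\ind_{R\in B}h_j(Z)]$ on $\R$ therefore has zero convolution with a Gaussian. Taking Fourier transforms shows that it vanishes. Since $\E h_j(Z)=0$, we also get $\E[\ind_{R=\infty}h_j(Z)]=0$. Let $Y=R$ when $R$ is finite and $Y=0$ otherwise. Then $(Z,Y)$ is $k$-blind and $\Pb(Y\ne Z)\le\alpha<\alpha_k$, a contradiction.
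\end{proof}

\begin{lemma}\label{lem:direction}
Suppose $\Psi_j(X)\le\delta/4$ and $A=\frac1n\sum_is_iH_j(x_i)$ with $|s_i|\le1$. Then a tensor $F$ as in Algorithm~\ref{alg:steps} can be found in polynomial time, and with one SVD if $j\le2$. If a unit $u$ has $|\ip A{u^{\otimes j}}|\ge\delta$, then one of the selected singular vectors $v$ has $|\ip uv|\ge\delta/4$.
\end{lemma}
\begin{proof}
By the minimax theorem,
\[
\min_{\|F\|_F\le1}\|A-F\|_{(j)}=\max_{W\in K_j}\big(\ip AW-\|W\|_F\big)\le\Psi_j(X)\le\delta/4 .
\]
The objective on the left is convex and $1$-Lipschitz, and it can be evaluated by semidefinite programming. The ellipsoid method minimizes it to within $\delta/4$ in polynomial time. If $j=1$ or $j$ is even, one can instead replace each singular value $\lambda$ of the flattening of $A$ by $(\lambda-\delta/2)_+$. By Weyl's inequality, the result has Frobenius norm at most that of the minimizer.

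Let $\lambda_l$ and $v_l$ be the singular values and left singular vectors of the $d\times d^{j-1}$ flattening of $F$. Since $\pm u^{\otimes j}\in K_j$, we have $|\ip F{u^{\otimes j}}|\ge\delta/2$. Hence $\sum_l\lambda_l^2\ip u{v_l}^2\ge\delta^2/4$. The terms with $\lambda_l<\delta/4$ contribute at most $\delta^2/16$. As $\sum_l\lambda_l^2\le1$, some remaining term has $\ip u{v_l}^2\ge3\delta^2/16$.
\end{proof}

\section{Some Helpful Results}
We use the following standard facts. Here $C$ is an absolute constant and the $\varepsilon_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \cite{Jan} For $x\sim\mathcal N(0,I)$ and any tensor $W$, we have $\E\ip W{H_j(x)}^2\le\|W\|_F^2$. A polynomial $g$ of degree at most $k$ satisfies $\|g(x)\|_{L^p}\le p^{k/2}\|g(x)\|_{L^2}$ for $p\ge2$.
\item[(F2)] (Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}.) For independent random vectors $U_i$, a bounded set $K$ and $p\ge1$,
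\[
\Big\|\sup_{W\in K}\Big|\sum_i\big(|\ip W{U_i}|-\E|\ip W{U_i}|\big)\Big|\Big\|_{L^p}\le4\Big\|\sup_{W\in K}\Big|\sum_i\varepsilon_i\ip W{U_i}\Big|\Big\|_{L^p}.
\]
\item[(F3)] (Matrix Rosenthal inequality \cite[Theorem A.1]{CGT}, applied to Hermitian dilations.) Let $M_i$ be independent $a\times b$ matrices with $M_i\sim-M_i$. Let $v=\max\{\|\sum_i\E M_iM_i^\top\|,\|\sum_i\E M_i^\top M_i\|\}$. For $p\ge2\ln(a+b)\ge2$,
\[
\Big\|\,\big\|\textstyle\sum_iM_i\big\|\,\Big\|_{L^p}\le C\sqrt{pv}+Cp\,\big\|\max_i\|M_i\|\big\|_{L^p}.
\]
\item[(F4)] \cite{LT,Ver} Under standard Gaussian measure, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. The $r$-neighbourhood of a set of measure at least $1/2$ has measure at least $1-e^{-r^2/2}$. The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+r$ of $\sqrt m$ with probability at least $1-2e^{-r^2/2}$.
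\item[(F5)] \cite{Str} Let $\nu,\nu'$ be finite, compactly supported measures on $\R$ with $\int f\,d\nu\le\int f\,d\nu'$ for all convex $f$. Then they have a coupling $(s,s')$ under which the conditional mean of $s'$ given $s$ is $s$.
\end{enumerate}

For $k\ge3$ and $n\ge d$, fix $p=4k\ln n$. Write $\|M\|_p$ for the $L^p$ norm of $\|M\|$, and let $\lesssim$ hide a factor $C_k(\ln n)^{C_k}$. Since $n^{1/p}\le e$, fact (F3) for at most $n$ matrices with $a+b\le n^{2k}$ gives
\begin{equation}\label{eq:ros}
\big\|\textstyle\sum_iM_i\big\|_p\lesssim\sqrt v+\max_i\|M_i\|_p .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $M$ be an independent uniform sign times an $a\times b$ matrix of polynomials of degree at most $k$ in a Gaussian vector. Suppose $\E\ip WM^2\le\|W\|_F^2$ for all $W$. Then $\E MM^\top\preceq bI$, $\E M^\top M\preceq aI$, and $\big\|\|M\|_F\big\|_{L^p}\lesssim\sqrt{ab}$. If also $\min\{a,b\}\le n$ and $a+b\le n^{2k}$, then a sum $S$ of at most $n$ independent copies of $M$ has $\|S\|_p\lesssim\sqrt{n\max\{a,b\}}$.
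\end{lemma}
\begin{proof}
For a unit vector $z$, each of the $b$ coordinates of $M^\top z$ has second moment at most $1$. This gives the first bound, and the second is symmetric. The third follows from (F1) and the triangle inequality in $L^{p/2}$. The last follows from \eqref{eq:ros}.
\end{proof}

\section{Robust Regression}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law of $X$ is invariant under left multiplication by orthogonal matrices. So $X(X^\top X)^{-1/2}$ is uniform among $n\times d$ matrices with orthonormal columns. For the same reason, $G(G^\top G)^{-1/2}$ is uniform on that set and independent of $G^\top G$. Hence $XP$ has exactly the law of $G$.

Fix $\alpha'$ strictly between $\alpha$ and $\min\{\alpha_k,1/2\}$, and let $\delta=\delta_0(k,\alpha')$. By Lemmas~\ref{lem:proj}, \ref{lem:two} and~\ref{lem:high} below, $XP$ is $(k,\delta)$-regular with the stated probability. By (F4), we may also assume that the singular values of $XP$ and of $X\Sigma^{-1/2}$ lie in $[\sqrt n/2,2\sqrt n]$. Then $\|v\|_\Sigma$ and $\|P^{-1}v\|$ are within a factor $4$ of each other for every $v$. These events involve only $X$ and $G$.

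Now take any $w^*,\eta,b$, and put $\sigma=\|\eta\|_1/((\alpha'-\alpha)n)$. At most $(\alpha'-\alpha)n$ indices have $|\eta_i|>\sigma$. So Theorem~\ref{thm:conv} applies with features $XP$, model $P^{-1}w^*$ and rate $\alpha'$. Converting norms finishes the proof.
\end{proof}

In the next three lemmas, $X$ is standard Gaussian and $C$ is large in terms of $k$ and $\delta\le1$. We write $Y_i=\varepsilon_iH_j(x_i)$. Facts (F1) and (F2) give, for every $q\ge1$,
\begin{equation}\label{eq:rad}
\|\Psi_j(X)\|_{L^q}\le\frac4n\Big\|\,\big\|\textstyle\sum_iY_i\big\|_{(j)}\Big\|_{L^q}.
\end{equation}

\begin{lemma}\label{lem:proj}
If $k\ge2$ and $n\ge Cd^{k/2}$, then part 1 of Definition~\ref{def:reg} holds with probability $1-e^{-\Omega(d)}$.
\end{lemma}
\begin{proof}
The claim about distribution functions is the VC inequality for halfspaces, which have VC dimension $d+1$. For the moments, write $\max_{\|u\|=1}\|Xu\|_k=\max_{u,v}\ip{Xu}v$, where $v$ ranges over the unit ball of the dual norm. Since $k\ge2$, every such $v$ has $\|v\|\le1$. Thus
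\[
\|u-u'\|^2+\|v-v'\|^2-\|vu^\top-v'u'^\top\|_F^2=2(1-\ip u{u'})(1-\ip v{v'})\ge0 .
\]
The Sudakov--Fernique inequality \cite{Ver} now bounds the expected maximum by $\sqrt d+n^{1/k}\|Z\|_{L^k}$. The maximum is $1$-Lipschitz in $X$. By (F4), it is at most $2\sqrt d+n^{1/k}\|Z\|_{L^k}$ with probability at least $1-e^{-d/2}$. Divide by $n^{1/k}$.
\end{proof}

\begin{lemma}\label{lem:two}
If $n\ge Cd$, then $\Psi_1(X)\le\delta/4$ and $\Psi_2(X)\le\delta/4$ with probability $1-e^{-\Omega(d)}$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\Psi_1(X)\le(\|X\|/\sqrt n-1)_+$, so (F4) handles $j=1$. For $j=2$, desymmetrization and the usual bound for sample covariance matrices \cite[Theorem 4.7.1]{Ver} give
\[
\E\big\|\textstyle\sum_iY_i\big\|\le2\,\E\big\|\sum_iH_2(x_i)\big\|=O(\sqrt{nd}).
\]
By \eqref{eq:rad} and Markov's inequality, the set $\mathcal E=\{X':\Psi_2(X')\le\delta/8,\ \|X'\|\le2\sqrt n\}$ has probability at least $1/2$.

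Let $r=\delta\sqrt n/40$. By (F4), with probability at least $1-e^{-r^2/2}$ there is $X'\in\mathcal E$ with $\|X-X'\|_F\le r$. For unit vectors $u,v$,
\[
\sum_i\big|\ip u{x_i}\ip v{x_i}-\ip u{x_i'}\ip v{x_i'}\big|\le r(\|X\|+\|X'\|)\le5r\sqrt n .
\]
Since $K_2$ is the convex hull of the matrices $uv^\top$, we get $\Psi_2(X)\le\Psi_2(X')+5r/\sqrt n\le\delta/4$.
\end{proof}

\begin{lemma}\label{lem:high}
If $3\le j\le k$ and $n\ge Cd^{k/2}(\ln d)^C$, then $\Psi_j(X)\le\delta/4$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
It suffices to prove
\begin{equation}\label{eq:goal}
\Big\|\,\big\|\textstyle\sum_iY_i\big\|_{(j)}\Big\|_{L^p}\lesssim\sqrt{nd^{j/2}} .
\end{equation}
Indeed, \eqref{eq:rad} then gives $\|\Psi_j\|_{L^p}\le\delta/(4e)$, and Markov's inequality bounds the failure probability by $e^{-p}$. For even $j$, \eqref{eq:goal} is Lemma~\ref{lem:sum} with $a=b=d^{j/2}$.

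Let $j=2m+1$ and $D=d^m$, so that $d^j=dD^2$ and $D\le n$. Write $Y_{ia}$, for $a\in[d]$, for the $D\times D$ slices of $Y_i$. These are symmetric matrices. Take $W\in K_j$, with its vectors $z_a,v_{IJ}$ and its matrix $M$. For a $D\times D$ matrix $U$, let $v(U)=\sum_{I,J}U_{IJ}v_{IJ}$. Then $\ip{v(U)}{v(U')}=\ip{U\otimes U'}M$. By Cauchy--Schwarz,
\[
\Big\langle W,\sum_iY_i\Big\rangle^2\le\sum_a\Big\|\sum_iv(Y_{ia})\Big\|^2=\sum_{i,a}\|v(Y_{ia})\|^2+\ip QM\le\|N\|^2+\|Q\| .
\]
Here $N$ is the $D^2\times nd$ matrix whose columns are the vectorized slices $Y_{ia}$, and $Q=\sum_{i\ne i'}\sum_aY_{ia}\otimes Y_{i'a}$. Neither depends on $W$.

\emph{The diagonal term.} The matrix $N$ is a sum of $n$ independent matrices, each supported on its own $D^2\times d$ block. By Lemma~\ref{lem:sum}, the variance parameter in \eqref{eq:ros} is at most $\max\{nd,D^2\}$, and each summand has $\|\cdot\|_p\lesssim d^{j/2}$. So $\|N\|_p^2\lesssim nd+d^j\lesssim nd^{j/2}$.

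\emph{The off-diagonal term.} For $S\subseteq[n]$, put
\[
B_a=\sum_{i'\notin S}Y_{i'a},\qquad V_i=\sum_aY_{ia}\otimes B_a\quad(i\in S).
\]
Then $Q$ is $4$ times the average of $\sum_{i\in S}V_i$ over all subsets $S$. So it is enough to bound this sum for a fixed $S$. Given $(B_a)_a$, the $V_i$ are independent symmetric matrices with $V_i\sim-V_i$.

Let $B$ be the $dD\times D$ matrix obtained by stacking the $B_a$. Lemma~\ref{lem:sum} gives $\|B\|_p\lesssim\sqrt{ndD}$. For a unit vector $\theta\in\R^{D^2}$ with blocks $\theta_I\in\R^D$, fact (F1) gives
\[
\E\big[\|V_i\theta\|^2\mid B\big]=\sum_{J,J'}\E\Big[\Big(\sum_{a,I}(Y_{ia})_{JI}(B_a\theta_I)_{J'}\Big)^2\Bigm|B\Big]\le D\sum_{a,I}\|B_a\theta_I\|^2\le D\|B\|^2 .
\]

Next we bound a single $V_i$. For a fixed $z\in\R^d$, let $B(z)=\sum_az_aB_a$. By (F1), Lemma~\ref{lem:sum} applies to $\sum_az_aY_{i'a}/\|z\|$, and it gives $\|B(z)\|_p\lesssim\|z\|\sqrt{nD}$. The $(I,J)$ block of $V_i$ is $B(z^{IJ})$, where $z^{IJ}=((Y_{ia})_{IJ})_a$ is independent of $B$. Also $\|V_i\|^2\le\sum_{I,J}\|B(z^{IJ})\|^2$. Conditioning on $Y_i$ and using the triangle inequality in $L^{p/2}$, we get
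\[
\|V_i\|_p\lesssim\sqrt{nD}\,\big\|\|Y_i\|_F\big\|_{L^p}\lesssim\sqrt{nD}\,d^{j/2}\le nd^{j/2}.
\]
Now apply \eqref{eq:ros} conditionally on $B$, and then take the $L^p$ norm over $B$. This gives
\[
\|Q\|_p\lesssim\sqrt{nD}\,\sqrt{ndD}+nd^{j/2}=2nd^{j/2}.
\]
Together with the bound on $N$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Bernstein's inequality gives $\|\eta\|_1/n=O(\sigma)$ with probability $1-e^{-\Omega(n)}$. So Theorem~\ref{thm:main} proves the claim when $\omega$ is at least a constant.

For small $\omega$ we give the standard localization argument for $L_1$ regression. By equivariance, take $\Sigma=I$. Fix $r\le\sigma$ and let $\ell(\Delta)=\frac1n\sum_i(|\eta_i-\ip\Delta{x_i}|-|\eta_i|)$. The function $t\mapsto\E(|\eta_i-t|-|\eta_i|)$ is nonnegative, and it is at least $c_0t^2/\sigma$ for $|t|\le\sigma$. Hence, when $\|\Delta\|=r$,
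\[
\E\ell(\Delta)\ge\frac{c_0r^2}\sigma\,\E[Z^2\ind_{|Z|\le1}]\ge\frac{c_0r^2}{6\sigma}.
\]
The process $\ell-\E\ell$ has sub-Gaussian increments of size $O(\|\Delta-\Delta'\|/\sqrt n)$. By Dudley's inequality \cite[Theorem 8.1.6]{Ver}, it is $O(r\sqrt{d/n})$ throughout the ball of radius $r$, with probability at least $1-2e^{-d}$.

Corrupting a set $S$ of labels changes $\ell(\Delta)$ by at most $\frac2n\sum_{i\in S}|\ip\Delta{x_i}|\le2r\sqrt{\alpha/n}\,\|X_S\|$, where $X_S$ consists of the rows in $S$. There are at most $(e/\alpha)^{\alpha n}$ possible sets. By (F4) and a union bound, the change is $O(r\omega)$ for all of them, with probability at least $1-2e^{-d}$.

So on the sphere of radius $r$ about $w^*$, the normalized $L_1$ objective exceeds its value at $w^*$ by at least $c_0r^2/(6\sigma)-C_1r\omega$, for an absolute constant $C_1$. This is positive for $r=7C_1\sigma\omega/c_0$, and that choice has $r\le\sigma$ when $\omega\le c_0/(7C_1)$. By convexity, every minimizer lies inside the sphere.
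\end{proof}

\section{Values of the Thresholds}
This appendix proves Theorem~\ref{thm:values}.

\emph{Proof Outline.} For lower bounds, we use that a $k$-blind pair has $\E q_Y(Z)=0$ whenever the $q_y$ are polynomials of degree at most $k$ with Gaussian mean zero and bounded measurable coefficients. For upper bounds, we specify a triple $(|Z|,|Y|,S)$ with $S\in\{\pm1\}$, independent of $\sign Z$, and set $Y=S\sign(Z)|Y|$. Then $\sign Y$ is a uniform sign independent of the triple. So the pair is $2$-blind if, for all bounded measurable $f$,
\begin{equation}\label{eq:blind}
\E\big[f(|Y|)\,S|Z|\big]=0\qquad\text{and}\qquad\E\big[f(|Y|)(Z^2-1)\big]=0 .
\end{equation}
The first condition alone makes it $1$-blind. We repeatedly use $\varphi'(z)=-z\varphi(z)$ and $(z\varphi(z))'=(1-z^2)\varphi(z)$.

\paragraph{The value of $\alpha_1$.} A $1$-blind pair has $0=\E[Z\sign Y]\ge\E|Z|-2\E[|Z|\ind_{Y\ne Z}]$. The least likely event carrying half of $\E|Z|$ is $\{|Z|>\sqrt{2\ln2}\}$. Conversely, the measure $z\varphi(z)dz$ on $(0,\infty)$ has equal mass on the two sides of $\sqrt{2\ln2}$. Keep the inner labels, and transport the outer part of this measure onto the inner part with $S=-1$.

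\paragraph{Lower bound on $\alpha_2$.} In this paragraph and the next, let $a=(\sqrt{17}-1)/4$ and $b=(\sqrt{17}+1)/4$. Then $ab=1$ and $b-a=1/2$. To six decimals, $\varphi(a)=0.294127$ and $\varphi(b)=0.175673$.

Take $q_y(z)=2(z^2-1)$ if $|y|<a$, and $q_y(z)=-z\sign y$ otherwise. In both cases $q_y(z)\le g(z):=\max\{|z|,2(z^2-1)\}$, and $g(z)=|z|$ exactly when $|z|\le b$. Put $G(z)=g(z)-q_z(z)$. Every $2$-blind pair satisfies
\[
0=\E q_Y(Z)\le\E g(Z)-\E[G(Z)\ind_{Y=Z}].
\]
We have $G(z)=2+|z|-2z^2\le17/8$ for $|z|<a$, $G(z)=2|z|$ for $a\le|z|\le b$, and $G(z)\ge2|z|$ beyond. So, with $c=17/16$, we have $G(z)\le2c$ exactly when $|z|\le c$. Therefore
\[
2c\,\Pb(Y=Z)\le\E g(Z)+\E\big[(2c-G(Z))\ind_{|Z|\le c}\big].
\]
Integration gives $\E g(Z)=2\varphi(0)+4a\varphi(b)$ and $\E[G(Z)\ind_{|Z|\le c}]=2\varphi(0)+4b\varphi(a)-4\varphi(c)$. With $\varphi(c)=0.226867$ and $\Pb(|Z|\le c)=0.711991$, we obtain
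\[
\Pb(Y=Z)\le\Pb(|Z|\le c)+\frac2c\big(a\varphi(b)-b\varphi(a)+\varphi(c)\big)<0.68815 .
\]
Hence $\alpha_2>0.3118$.

\paragraph{Upper bound on $\alpha_2$.} Let $\mu=a\varphi(a)-b\varphi(b)\approx0.004650$. Define an interval $J=(1/4,\ell)$ and a number $t>0$ by
\[
\int_J(1-z^2)\varphi(z)\,dz=\mu,\qquad2\varphi(t)=\varphi(a)+\varphi(b)-\int_Jz\varphi(z)\,dz .
\]
Then $\ell<0.27$. Comparing the two integrands on $J$ gives $0.00123<\int_Jz\varphi<0.00136$, and so $1.0317<t<1.04$. Up to endpoints, $(0,\infty)$ is partitioned into
\[
I_1=(0,a)\setminus J,\qquad O_1=(b,\infty),\qquad I_2=(a,t),\qquad O_2=J\cup(t,b).
\]
We keep $Y=Z$ when $|Z|\in I_1\cup I_2$. Thus
\[
\Pb(Y\ne Z)\le\Pb(|Z|>1.0317)+\frac{2\mu}{1-0.27^2}<0.30222+0.01004<0.3123 .
\]
We move $O_1$ into $I_1$ and $O_2$ into $I_2$, and check \eqref{eq:blind} separately for $f$ supported on $I_1$ and on $I_2$. Both steps use the function
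\[
\Gamma(y)=\frac{\varphi(1/y)}{y^4\varphi(y)}=\exp(2\theta-\sinh\theta),\qquad\theta=2\ln(1/y),\quad0<y<1 .
\]
Since $\sinh(\theta)/\theta$ is increasing and $2\ln(1/a)<1/2$, there is $y_0<a$ with $\Gamma<1$ on $(0,y_0)$ and $\Gamma>1$ on $(y_0,1)$.

\emph{Step 1: from $O_1$ to $I_1$.} The measures $(x^2-1)\varphi(x)dx$ on $O_1$ and $(1-y^2)\varphi(y)dy$ on $I_1$ both have mass $b\varphi(b)$. Let $x\mapsto y$ be the decreasing map that transports the first onto the second. It satisfies $x\varphi(x)=y\varphi(y)-\mu\ind_{y\ge\ell}$. Set $|Y|=y$ when $|Z|=x$. This gives the second condition in \eqref{eq:blind} on $I_1$.

We claim that $x\le1/y$. Let $E(y)=y\varphi(y)-\varphi(1/y)/y$. Then $E'(y)=(1-y^2)\varphi(y)(1-\Gamma(y))$, so $E$ first increases and then decreases on $(0,1)$. Also $E(0+)=0$, $E(1/4)>0.09$ and $E(a)=\mu$. Hence $E\ge0$ on $(0,1/4]$ and $E\ge\mu$ on $[1/4,a]$. This says that $x\varphi(x)\ge\varphi(1/y)/y$. The claim follows because $z\varphi(z)$ decreases on $(1,\infty)$.

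By the claim, $\kappa=(x-1/x)/(1/y-y)$ lies in $[0,1]$. Choose $S$ with conditional mean $-\kappa$. Since $\kappa x=(x^2-1)\,y/(1-y^2)$, the transport property gives
\[
\int_{O_1}f(y)\,\kappa x\varphi(x)\,dx=\int_{I_1}f(y)\,y\varphi(y)\,dy .
\]
This is the first condition in \eqref{eq:blind} on $I_1$.

\emph{Step 2: from $O_2$ to $I_2$.} Let $\nu$ be the image of $y\varphi(y)dy$ on $I_2$ under $s=1/y-y$. Let $\nu'$ be the image of $x\varphi(x)dx$ on $O_2$ under $s'=x-1/x$. Their masses agree by the choice of $t$. Their first moments are $\int_{I_2}(1-y^2)\varphi$ and $\int_{O_2}(x^2-1)\varphi$. These agree too, by the equality of masses in Step 1 and because $\int_0^\infty(z^2-1)\varphi=0$.

Put $s_0=t-1/t\in(0,1/2)$. The measure $\nu$ lives on $(-s_0,1/2)$, and $\nu'$ lives on $(-4,-3)\cup(s_0,1/2)$. On $(s_0,1/2)$, a change of variables gives $d\nu'/d\nu=\Gamma(y)>1$. So $\nu'-\nu$ is nonpositive on $[-s_0,s_0]$ and nonnegative elsewhere. A convex function minus its secant through $\pm s_0$ has the same sign pattern. Affine functions integrate to zero against $\nu'-\nu$, so the hypothesis of (F5) holds.

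Read the resulting coupling as a measure $\pi$ on pairs $(x,y)\in O_2\times I_2$. Given $|Z|=x$, draw $|Y|$ from the conditional law of $y$ under $\pi$, and set $S=-1$. The two conditions in \eqref{eq:blind} on $I_2$ become
\[
\int f(y)\,d\pi=\int f(y)\,d\nu\qquad\text{and}\qquad\int f(y)\,s'\,d\pi=\int f(y)\,s\,d\nu .
\]
These are the marginal and conditional mean properties of $\pi$. Thus $(Z,Y)$ is $2$-blind, and $\alpha_2<0.3123$.

\paragraph{Lower bound on $\alpha_9$.} We modify the classical Christoffel function bound on the atoms of a distribution with prescribed moments. Let
\[
K(y)=\sum_{j=0}^4h_j(y)^2=\frac{y^8-8y^6+30y^4+45}{24}\ge\frac{15}8+\frac7{12}y^4 .
\]
Let $s(y)\in\{\pm1\}$ be the sign of $h_5(y)=(y^5-10y^3+15y)/\sqrt{120}$, and define
\[
p_y(z)=\frac{\sqrt{15}}{4\sqrt{K(y)}}\sum_{j=0}^4h_j(y)h_j(z)+\frac{s(y)}4h_5(z).
\]
The polynomial $p_y^2-h_5^2/16$ has degree at most $9$, bounded coefficients and Gaussian mean $15/16$. As $\E h_5(Z)^2=1$, every $9$-blind pair has $\E p_Y(Z)^2=1$. On the diagonal,
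\[
p_y(y)^2\ge\frac{15}{16}K(y)+\frac{\sqrt{15}}8\sqrt{\frac{15}8}\,|h_5(y)|
\ge\frac{225}{128}+|y|\big(0.9-0.6y^2+0.54|y|^3\big)\ge\frac{225}{128}+0.79|y| .
\]
The last step holds because the cubic is smallest at $|y|=20/27$, where it exceeds $0.79$.

Let $\beta=\Pb(Y=Z)$. The density of $|Z|$ is at most $\sqrt{2/\pi}$, so $\E[|Z|\ind_{Y=Z}]\ge\sqrt{2\pi}\,\beta^2/4$. It follows that
\[
1\ge\frac{225}{128}\beta+0.79\,\frac{\sqrt{2\pi}}4\beta^2 .
\]
The right side exceeds $1$ at $\beta=0.499$. Hence $\alpha_9\ge0.501$. \qed

\section{Statistical Query Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Fix a $k$-blind pair with $\Pb(Y\ne Z)<\alpha$. Under $\mathcal P_u$, let $(\ip ux,y)$ have the law of $(Z,Y)$, and let the component of $x$ orthogonal to $u$ be an independent standard Gaussian. Under $\mathcal P_0$, let $x\sim\mathcal N(0,I)$ and $y\sim Y$ be independent. Let $u$ be uniform on the sphere. Let $q$ be the least even integer with $q\ge\ln(10N)$, and put $\Lambda=(d-1)/q\ge8$. We show that every query $f$ satisfies
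\begin{equation}\label{eq:sq}
\big\|\E_{\mathcal P_u}f-\E_{\mathcal P_0}f\big\|_{L^q(u)}\le C_k\Lambda^{-(k+1)/4}.
\end{equation}

Put $\zeta_j(y)=\E[h_j(Z)\mid Y=y]$ and $L_{j,u}(x,y)=\zeta_j(y)h_j(\ip ux)$. Let $D_j(u)=\ip f{L_{j,u}}$, with the inner product of $L^2(\mathcal P_0)$. By blindness, $D_j=0$ for $1\le j\le k$. Also $\ip{L_{j,u}}{L_{j,u'}}=\E\zeta_j(Y)^2\,\ip u{u'}^j$ and $\E\zeta_j(Y)^2\le1$. With $u'$ an independent copy of $u$, Cauchy--Schwarz gives
\[
\E_uD_j(u)^q=\ip{f^{\otimes q}}{\E_uL_{j,u}^{\otimes q}}\le\big(\E\ip u{u'}^{jq}\big)^{1/2}=\Big(\prod_{s<jq,\ s\text{ odd}}\frac s{d-1+s}\Big)^{1/2}.
\]
Grouping the factors into $j$ blocks of size $q/2$ gives $\|D_j\|_{L^q}\le\prod_{i=1}^j(i/(i+\Lambda))^{1/4}$. For $j>k$, the first $k+1$ factors contribute $O_k(\Lambda^{-(k+1)/4})$. Since $\Lambda\ge8$, the rest contribute $O_k(j^{-2})$. So $\sum_{j>k}\|D_j\|_{L^q}\le C_k\Lambda^{-(k+1)/4}$.

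The measure $\mathcal P_u$ need not have a density with respect to $\mathcal P_0$, so we smooth $f$ before expanding it. For $0<\theta<1$, let $f_\theta(x,y)=\E_gf(\theta x+\sqrt{1-\theta^2}\,g,y)$ with $g\sim\mathcal N(0,I)$. This operation multiplies the $j$-th Hermite coefficient of $z\mapsto\E[f(x,y)\mid\ip ux=z]$, for fixed $y$, by $\theta^j$. Those coefficients are at most $1$ in absolute value, so we may integrate term by term and get
\[
\E_{\mathcal P_u}f_\theta-\E_{\mathcal P_0}f=\sum_{j>k}\theta^jD_j(u).
\]
Hence \eqref{eq:sq} holds for $f_\theta$. Under the mixture $\bar{\mathcal P}=\E_u\mathcal P_u$, the law of $x$ given $y$ is rotation invariant, and $\|x\|^2=Z^2+\chi^2_{d-1}$ has a density. So $\bar{\mathcal P}\ll\mathcal P_0$. As $\theta\to1$, we have $f_\theta\to f$ boundedly in $\mathcal P_0$-probability. Therefore $\E_u|\E_{\mathcal P_u}(f_\theta-f)|\le\E_{\bar{\mathcal P}}|f_\theta-f|\to0$, and Fatou's lemma gives \eqref{eq:sq}.

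Suppose now that $\xi>eC_k\Lambda^{-(k+1)/4}$. Run the algorithm with every query answered by $\E_{\mathcal P_0}f$. This run is independent of $u$. By \eqref{eq:sq} and Markov's inequality, all its answers are valid for $\mathcal P_u$ except with probability $Ne^{-q}\le0.1$. Its output cannot be within $1/2$ of both $u$ and $-u$, so it is correct with probability at most $1/2$. Against an oracle that answers $\E_{\mathcal P_0}f$ whenever this is valid, the average success probability is thus at most $0.6<2/3$. This contradiction shows that $\xi\le eC_k\Lambda^{-(k+1)/4}$, which is the claimed bound.
\end{proof}

\end{document}
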